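# Clipped SGD Is the Optimal Stateless Optimizer in Every Norm

Claude

*Autonomous unpublished manuscript*

**Abstract.** A stateless optimizer moves by a fixed function of the current stochastic gradient. Clipping, normalization, sign descent and momentum-free Muon are examples. We determine the best speed that any such method can reach when smoothness, noise and stationarity are measured through an arbitrary norm on $\mathbb R^d$. Under bounded variance, an average gradient norm $\varepsilon$ takes $\Theta(D^4L_0\Delta\sigma^2/\varepsilon^4)$ steps, where $D$ is the Banach–Mazur distance to Euclidean space. For noise with a $p$-th moment, the factor is $D^{(3p-2)/(p-1)}$. In all cases, ordinary $\ell_2$-clipped SGD attains the optimum after a linear change of coordinates, while methods with memory save a factor $D^2$. The characterization holds for small $\varepsilon$ once $\sigma/\varepsilon\gtrsim\log d$, and this threshold is sharp.

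---

Robin (2026), refining Koloskova et al. (2023), derives the convergence speed of clipped SGD from properties of the $\ell_2$-projection. That work suggests that similar improvements may be possible for the non-Euclidean clipping of Pethick et al. (2025), whose stochastic analysis uses momentum. We ask whether some other nonlinearity can do in a general norm, without memory, what the projection does in $\ell_2$.

Fix a norm $\|\cdot\|$ on $\mathbb R^d$ with dual norm $\|\cdot\|_*$. Fix also $p\in(1,2]$, and write $p'=p/(p-1)$.

> **Definition 1.** A *problem* is a differentiable function $f$ with $f(0)-\inf f\le\Delta$ and
> $$\|x-x'\|\le 1/L_1\quad\Rightarrow\quad\|\nabla f(x)-\nabla f(x')\|_*\le\big(L_0+L_1\|\nabla f(x)\|_*\big)\|x-x'\|,$$
> together with an estimator satisfying $\mathbb E_\xi[g_\xi(x)]=\nabla f(x)$ and $\mathbb E_\xi\|g_\xi(x)-\nabla f(x)\|_*^p\le\sigma^p$ for all $x$.

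> **Definition 2.** A *stateless optimizer* is a Borel map $\phi:\mathbb R^d\to\mathbb R^d$, run with independent samples $\xi_t$ as
> $$x_0=0,\qquad x_{t+1}=x_t-\phi(g_{\xi_t}(x_t)).$$
> It is *$(\varepsilon,T)$-successful* if $\frac1T\sum_{t<T}\mathbb E\|\nabla f(x_t)\|_*\le\varepsilon$ on every problem.

The map $\phi$ includes the step-size, and may be tuned to the norm and to $(L_0,L_1,\Delta,\sigma,p,\varepsilon,T)$. It need not be continuous, odd, homogeneous or efficiently computable.

> **Definition 3.** The *Banach–Mazur distance* $D$ is the least number for which some Euclidean norm $|\cdot|$ satisfies $\|x\|\le|x|\le D\|x\|$ for all $x$. Coordinates in which $|\cdot|=\|\cdot\|_2$ are called *adapted*.

A norm and its dual have the same $D$. Classically, $D=d^{|1/2-1/\nu|}$ for $\ell_\nu$, and $D=\sqrt{\min(n_1,n_2)}$ for the spectral norm on $n_1\times n_2$ matrices. We express our bounds through
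$$\mathcal T_L(\varepsilon)=\frac{L\Delta}{\varepsilon^2}\Big(\frac\sigma\varepsilon\Big)^{p'},$$
the complexity of $L$-smooth Euclidean problems in high dimension (Arjevani et al., 2023; Zhang et al., 2020).

The upper bound is the easy half. Its proof follows the Euclidean analyses of Zhang et al. (2020), Koloskova et al. (2023) and Robin (2026). Write $\mathrm P_c\,g=\min(1,c/\|g\|_2)\,g$.

> **Theorem 1 (Speed of Clip-SGD in any norm).** Let $\varepsilon\le\sigma$, $L=L_0+\varepsilon L_1$ and $\hat\varepsilon=\varepsilon/(18D)$. Set $c=\hat\varepsilon(\sigma/\hat\varepsilon)^{p'}$ and $\eta=\hat\varepsilon/(4Lc)$. In adapted coordinates, $\phi=\eta\,\mathrm P_c$ is $(\varepsilon,T)$-successful for every $T\ge\mathcal T_L\big(\varepsilon/(18D)\big)$.

*Proof.* In these coordinates $\|y\|_2\le\|y\|_*\le D\|y\|_2$. Note that $\sigma^p/c^{p-1}=\hat\varepsilon$ and $c\ge18\sigma$. Condition on $x_t$, let $g$ be the estimate, and put $\mu=\nabla f(x_t)$, $n=\|\mu\|_2$ and $\bar n=\min(n,c/2)$.

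If $n\le c/2$, then
$$\|\mu-\mathbb E\mathrm P_cg\|_2\le\mathbb E(\|g-\mu\|_2-c/2)_+\le2\hat\varepsilon,\qquad \mathbb E\|\mathrm P_cg\|_2^2\le2n^2+2\,\mathbb E\min(\|g-\mu\|_2,c)^2\le2n^2+2c\hat\varepsilon.$$
If $n>c/2$, non-expansiveness gives $\|\mathrm P_c\mu-\mathbb E\mathrm P_cg\|_2\le\sigma\le c/8$. In both cases,
$$\mu\cdot\mathbb E\mathrm P_cg\ge n\big(\tfrac34\bar n-2\hat\varepsilon\big),\qquad\mathbb E\|\mathrm P_cg\|_2^2\le2c(\bar n+\hat\varepsilon).$$
The step has norm at most $\eta c\le1/L_1$, and $L_0+L_1\|\mu\|_*\le L(1+n/\hat\varepsilon)$. Using $\bar n\le n$ and $n\bar n\ge6\hat\varepsilon n-9\hat\varepsilon^2$,
$$\frac{f(x_t)-\mathbb E[f(x_{t+1})\mid x_t]}{\eta}\ge n\big(\tfrac34\bar n-2\hat\varepsilon\big)-\tfrac14(n+\hat\varepsilon)(\bar n+\hat\varepsilon)\ge\frac{\hat\varepsilon}2(n-10\hat\varepsilon).$$
Summing over $t$ bounds the average of $\mathbb E\|\nabla f(x_t)\|_2$ by $10\hat\varepsilon+8\hat\varepsilon\,\mathcal T_L(\hat\varepsilon)/T\le\varepsilon/D$. ∎

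Theorem 1 discards the geometry and pays a factor $D$ in accuracy. Our main result is that no stateless optimizer does better.

> **Theorem 2 (Speed limit of stateless optimizers).** There is a universal constant $C$ with the following property. Take any norm in dimension $d\ge4$, any $p\in(1,2]$, any $L_1\ge0$, and $\varepsilon\le\min(\sigma,\sqrt{L_0\Delta})/C$. If a stateless optimizer is $(\varepsilon,T)$-successful, then
> $$T\ge\mathcal T_{L_0}\big(C\varepsilon/\tilde D\big),\qquad\text{where}\quad\tilde D=\max\big(1,\;D\,d^{-C\varepsilon/\sigma}\big).$$
> For $p=2$, this holds even if success is only required when the noise is almost surely bounded by $\sigma$.

Suppose also that $\varepsilon\le\sigma/(C\log d)$ and $\varepsilon L_1\le L_0$. Then the two theorems match, and the optimal number of steps is
$$\Theta\Big(D^{2+p'}\,\frac{L_0\Delta}{\varepsilon^2}\Big(\frac\sigma\varepsilon\Big)^{p'}\Big),\qquad\text{which for }p=2\text{ is}\quad\Theta\Big(D^4\,\frac{L_0\Delta\sigma^2}{\varepsilon^4}\Big).$$
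The hidden constants depend only on $p$. A method that accumulates gradients in a buffer needs only $D^{p'}$ in place of $D^{2+p'}$ (Lemma A.7). **Memory therefore saves a factor of order at least $D^2$ in every norm.** This factor is $d$ for $\ell_\infty$, and $\min(n_1,n_2)$ for the spectral norm.

The closest lower bounds known to us treat particular algorithms in particular norms. Karimireddy et al. (2019) show that sign descent can fail to converge. Jiang et al. (2024) and Tao et al. (2026a) separate SGD from AdaGrad and sign descent for $\ell_1$-stationarity. Tao et al. (2026b) separate Muon from SGD and momentum SGD. The spectral-norm bounds of Zhang and Lin (2026) and Hübler et al. (2026) apply to all first-order methods, so they do not measure the cost of having no memory. In convex optimization, Cheng et al. (2019) show that nonlinear mirror descent can beat every linear method. Its step depends on the current position, which Definition 2 excludes.

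To prove Theorem 2 we first change units. With $\lambda=100\varepsilon$, replace $f$ by $L_0\lambda^{-2}f(\lambda\,\cdot/L_0)$, and rescale the estimator and $\phi$ accordingly. This preserves $\sigma/\varepsilon$ and $L_0\Delta/\varepsilon^2$, and gives $L_0=1$ and $\varepsilon=1/100$. By the choice of $C$, both $\Delta$ and $K:=\sigma/8$ now exceed any universal constant we need.

Call $y$ a *unit vector* if $\|y\|_*=1$. For unit vectors, define
$$\psi(y)=\frac{\phi(Ky)-\phi(-Ky)}{2K}.$$
Extend $\psi$ by $\psi(\alpha y)=\alpha\psi(y)$ for $\alpha\in\mathbb R$, and set
$$q(y)=y\cdot\psi(y),\qquad a=\inf_{\|y\|_*=1}q(y).$$
For a unit vector, $q(y)$ is the effective step-size in direction $y$. Success forces three properties on it.

- **Lemma A.1.** No direction is too slow: $a\ge\Delta/(5T)$.
- **Lemma A.2.** Some direction is much faster: every subspace of codimension at most $3$ contains a unit vector $w$ with $q(w)\ge aD^2d^{-600/K}/76$.
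- **Lemma A.3.** A large ratio of speeds forces small steps. Let $v$ be a unit vector with $q(v)\le2a$. There is a subspace of codimension at most $3$ whose unit vectors satisfy $q(w)\le(C_1\tau/K)^{p'}$, where $\tau=\sqrt{q(v)/q(w)}$ and $C_1$ is universal.

Lemma A.2 holds because the noise can turn any failure of additivity of $\psi$ into a bias. Hence $q$ nearly satisfies the parallelogram law, and the Gaussian argument of Kwapień (1972) brings in $D$.

For Lemma A.3, noise in the fast direction raises the objective more quickly than the slow direction lowers it. Drori and Shamir (2020) also use noise to raise the objective, with a new dimension at every step. We stay in two dimensions by adapting the thermal ratchet of Büttiker (1987) and Landauer (1988).

*Proof of Theorem 2.* Since $a>0$, there is a unit vector $v$ with $q(v)\le2a$. Apply Lemma A.2 to the subspace of Lemma A.3. The resulting $w$ also satisfies $q(w)\ge a$, so
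$$\frac1\tau\ge\frac1{13}\max\big(1,\;D\,d^{-300/K}\big).$$
Lemmas A.1 and A.3 give
$$\frac{\Delta}{5T}\le q(v)=\tau^2q(w)\le\tau^2\Big(\frac{C_1\tau}K\Big)^{p'}.$$
In the original units, $\Delta$ becomes $L_0\Delta/(100\varepsilon)^2$ and $K$ becomes $\sigma/(800\varepsilon)$. This is the stated bound for $C$ large enough. The claim about bounded noise is checked at the end of Lemma A.3. ∎

The correction $d^{-C\varepsilon/\sigma}$ is necessary. When $\sigma/\varepsilon=o(\log d)$, the next result gives norms with $D\to\infty$ in which a stateless optimizer keeps the Euclidean speed. The proof is a complex interpolation estimate in the manner of Rochberg and Weiss (1983).

> **Theorem 3 (Sharpness of the threshold).** Let $p=2$, $L_1=0$, $\varepsilon\le\sigma$ and $\theta=\varepsilon/(32\sigma)$. Let the dual norm be $\ell_\nu$ with $1/\nu=1/2-\theta$, so that $D=d^{\varepsilon/(32\sigma)}$. Then some stateless optimizer is $(\varepsilon,T)$-successful for every $T\ge32\,\mathcal T_{L_0}(\varepsilon)$.

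*Proof.* For $0<\operatorname{Re}z<1$, let $F_y(z)$ have coordinates $\operatorname{sign}(y_i)\|y\|_\nu(|y_i|/\|y\|_\nu)^{\nu z}$, taken to be zero when $y_i=0$. Its $\ell_{1/\operatorname{Re}z}$ norm is $\|y\|_\nu$, and $F_y(1/\nu)=y$. The steepest descent map $J(y)=F_y(1-1/\nu)$ satisfies $\|J(y)\|=\|y\|_*$ and $y\cdot J(y)=\|y\|_*^2$.

Let the estimate $g$ have mean $\mu$, and put $n=\|\mu\|_*$. The function $\Phi(z)=\mathbb E[F_\mu(1-z)\cdot F_g(z)]$ is holomorphic on the strip, and $|\Phi|\le n(n+\sigma)$ by Hölder's inequality. Cauchy's estimate gives $|\Phi'|\le4n(n+\sigma)$ on $[\frac14,\frac34]$. Since $\Phi(1/\nu)=n^2$,
$$\mu\cdot\mathbb EJ(g)=\Phi(1-1/\nu)\ge n^2-8\theta n(n+\sigma)\ge\tfrac34n^2-\tfrac14\varepsilon n.$$
Take $\phi=\eta J$ with $\eta=\varepsilon^2/(8L_0\sigma^2)$. As $\mathbb E\|J(g)\|^2\le2n^2+2\sigma^2$, each step lowers $f$ in expectation by at least $\eta(\frac12n^2-\frac14\varepsilon^2)$. The average of $\mathbb E\|\nabla f(x_t)\|_*^2$ is then at most $\varepsilon^2/2+2\Delta/(\eta T)\le\varepsilon^2$. Jensen's inequality concludes. ∎

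**Conclusion.** Once the noise exceeds the target accuracy by a factor of order $\log d$, no fixed function of a single stochastic gradient beats linear preconditioning with Euclidean clipping in the worst case, whatever the norm. Stateless methods can match methods with memory only when the norm is within a constant factor of a Euclidean one. The constant $C$ is very large, and we have not tried to reduce it. Theorem 2 does not cover rules that are randomized or vary with time, nor noise restricted to be symmetric or to be an average of many independent samples.

## A Appendix: Proofs deferred from the main text

In Lemmas A.1–A.6, $\phi$ is $(\varepsilon,T)$-successful with $L_0=1$ and $\varepsilon=1/100$. Both $\Delta$ and $K=\sigma/8$ exceed large universal constants, and $\kappa:=\Delta/(4T)$. All our objectives have a $1$-Lipschitz gradient, so they qualify for every $L_1\ge0$.

Let $\Omega=\{0\}\cup\{g:\|g\|_*=K\}$. On $\Omega$ we have $\phi=\psi+\phi^+$, where $\phi^+(g)=\frac12(\phi(g)+\phi(-g))$. Define two seminorms, both finite by Lemma A.5:
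$$N(y)=\sup_{g\in\Omega}|y\cdot\phi(g)|,\qquad\beta(y)=\sup_{g\in\Omega}|y\cdot\phi^+(g)|.$$
Let $H$ be the Huber function, given by $H(0)=0$ and $H'(s)=\max(-1,\min(1,s))$.

A random vector $g$ on a finite probability space is *legal* if $\mathbb E\|g\|_*^p\le2K^p$. Its central $p$-th moment is then at most $(\sigma/2)^p$. We say that $g$ *carries* $y$ if it has an outcome of probability $\|y\|_*/K$ and value $Ky/\|y\|_*$. Different carried vectors use different outcomes. Each contributes $y$ to $\mathbb Eg$ and $\psi(y)$ to $\mathbb E\psi(g)$.

Our estimators can be realized as gradients of sample losses. Only finitely many points $z$ are reachable in $T$ steps, so one may take
$$f_\xi(x)=f(x)+\sum_zb_z(x)\,\big(g_\xi(z)-\nabla f(z)\big)\cdot(x-z).$$
Here the $b_z\in[0,1]$ are logarithmic cutoffs with disjoint supports, equal to $1$ near $z$, with $\|x-z\|\,\|\nabla b_z(x)\|_*\le1$. This at most doubles the noise level.

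**Lemma A.1.** *Every unit vector $w$ satisfies*
$$\frac\Delta{5T}\le q(w)\le\frac{100}{K^2},\qquad N(w)^2\le100\,q(w),\qquad\beta(w)\le\tfrac52q(w).$$

This lemma and the next two use three tools, which are proved afterwards without reference to them.

- Lemma A.4 bounds $\mu\cdot\sum_i\psi(y_i)$ from below when $\mu=\sum_iy_i$.
- Lemma A.5 gives $\|\phi(g)\|\le0.08$ on $\Omega$.
- Lemma A.6 shows that success requires a one-step descent inequality.

*Proof.* Abbreviate $q=q(w)$, $N=N(w)$ and $\beta=\beta(w)$. Choose $g^*\in\Omega$ with $(w\cdot\phi(g^*))^2\ge\frac23N^2$. Let $f(x)=H(s)$ with $s=w\cdot x$. The estimator carries $H'(s)w$ and splits the remaining probability, at least $3/4$, equally between $\pm g^*$. Then $\zeta=w\cdot\phi(g)$ satisfies
$$|\mathbb E\zeta|\le|q|+\beta,\qquad\mathbb E\zeta^2\ge N^2/4,\qquad|\zeta|\le N\le0.08.$$
Let $U(s)=1-\cos s$. Since $\cos1.08\ge0.4$, Taylor's formula gives
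$$\mathbb EU(s-\zeta)-U(s)\ge-|q|-\beta+\frac{N^2}{20}\mathbf 1_{|s|\le1}-\frac{N^2}2\mathbf 1_{|s|>1}.$$
Success implies $\frac1T\sum_{t<T}\mathbb P(|w\cdot x_t|>1)\le0.01$. Summing over $t$ and using $0\le U\le2$, we obtain
$$N^2\le25\,(|q|+\beta+2/T).$$
By Lemma A.4, $\bar q:=q+8N^2/\Delta\ge\kappa+\beta/2$. Hence $|q|\le\bar q+8N^2/\Delta$ and $\beta+2/T\le2\bar q$. It follows that $N^2\le75q+800N^2/\Delta$.

For $\Delta\ge3200$ this yields $N^2\le100q$, and then $\kappa+\beta/2\le\bar q\le\frac54q$. Finally, the definition of $\psi$ gives $Kq\le N$, so $K^2q^2\le100q$. ∎

**Lemma A.2.** *Every subspace $Y$ of codimension at most $3$ contains a unit vector $w$ with $q(w)\ge aD^2d^{-600/K}/76$.*

We use Auerbach's lemma: a finite-dimensional normed space has a basis of norm-one vectors whose coordinate functionals have norm one.

*Proof.* **Step 1: the parallelogram law.** Take a plane with Auerbach basis $v_1,v_2$ for $\|\cdot\|_*$. For $y=\alpha_1v_1+\alpha_2v_2$, define the quadratic form
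$$Q(y)=y\cdot\big(\alpha_1\psi(v_1)+\alpha_2\psi(v_2)\big).$$
Let $y$ be a unit vector and $b=\pm K/24$. The vectors $y,\ by,\ -b\alpha_1v_1,\ -b\alpha_2v_2$ sum to $y$, and their norms sum to at most $K/4$. Lemmas A.4 and A.1 give
$$q(y)+b\,(q(y)-Q(y))\ge-8N(y)^2/\Delta\ge-q(y)/4.$$
Thus $|q-Q|\le(30/K)\,q$ on the plane. Put $\rho=\frac{1+30/K}{1-30/K}\le e^{66/K}$. Any two vectors lie in a plane, so for all $y,z$,
$$\rho^{-1}\big(q(y)+q(z)\big)\le\tfrac12\big(q(y+z)+q(y-z)\big)\le\rho\big(q(y)+q(z)\big).$$
Apply this to independent symmetric random vectors, and iterate along a binary tree of depth $j=\lceil2\log_2d\rceil$. For at most $d^2$ vectors $y_i$ and independent standard Gaussians $\omega_i$, we get
$$\rho^{-j}\sum_iq(y_i)\le\mathbb E\,q\Big(\sum_i\omega_iy_i\Big)\le\rho^j\sum_iq(y_i).\tag{1}$$
Note that $\rho^{2j}\le d^{600/K}$.

**Step 2: two Gaussian sums with the same law.** Let $D_Y$ be the Banach–Mazur distance of $(Y,\|\cdot\|_*)$. Consider the compact convex set
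$$\mathcal K=\operatorname{conv}\{y\otimes y:\ y\in Y,\ \|y\|_*=1\}.$$
We claim that $\mathcal K$ meets $D_Y^2\mathcal K$. This is clear if $D_Y=1$. If $D_Y>1$ and the sets were disjoint, strict separation would give a quadratic form $R$ on $Y$ with $\max R<D_Y^2\min R$ on the unit sphere. This forces $\min R>0$, and the Euclidean norm $\sqrt R$ contradicts the minimality of $D_Y$.

By Carathéodory's theorem, there are two families of at most $d^2$ nonzero vectors of $Y$ with
$$\sum_iy_i\otimes y_i=\sum_iz_i\otimes z_i,\qquad\sum_i\|y_i\|_*^2=D_Y^2,\qquad\sum_i\|z_i\|_*^2=1.$$
Their Gaussian sums have the same law. Therefore (1) gives
$$aD_Y^2\le\sum_iq(y_i)\le\rho^{2j}\sum_iq(z_i)\le d^{600/K}\max_iq\big(z_i/\|z_i\|_*\big).$$

**Step 3: comparing $D_Y$ with $D$.** Lift an Auerbach basis of $\mathbb R^d/Y$ to at most three unit vectors $u_i$, with coordinate functionals $\alpha_i$. Then $\Pi y=y-\sum_i\alpha_i(y)u_i$ lies in $Y$, and $\|\Pi y\|_*\le4\|y\|_*$.

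Choose a Euclidean norm on $Y$ with $\|y\|_*\le|y|_Y\le D_Y\|y\|_*$, and set $|y|^2=|\Pi y|_Y^2+\sum_i\alpha_i(y)^2$. Then $\frac14\|y\|_*^2\le|y|^2\le19D_Y^2\|y\|_*^2$ on $\mathbb R^d$. Hence $D^2\le76D_Y^2$. ∎

**Lemma A.3.** *Let $v$ be a unit vector with $q(v)\le2a$, and choose $x^*$ with $\|x^*\|=v\cdot x^*=1$. Let $w$ be a unit vector with*
$$w\cdot x^*=w\cdot\phi(Kv)=w\cdot\phi(-Kv)=0.$$
*Then $q(w)\le(C_1\tau/K)^{p'}$, where $\tau=\sqrt{q(v)/q(w)}$ and $C_1$ is universal.*

*Proof.* Write $m=q(w)$ and $r=q(v)=\tau^2m$. The hypotheses give $\tau\le\sqrt2$, $w\cdot\psi(v)=0$, and $\|v+\alpha w\|_*\ge1$ for all real $\alpha$. Set
$$A=4000,\qquad\delta=A(\tau+Km),\qquad W=m\delta^2.$$
Lemma A.1 gives $\delta\le2A$. Take any $G$ with $K\le G\le50\delta/(Am)$, and define $\gamma$ by $\gamma G^2m=2500\,\delta^2$. Then $\gamma\ge A^2m$ and $\gamma G\ge50A\delta$. We will prove that
$$\gamma^{1/p}G>K/8.\tag{2}$$
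Suppose otherwise. Then $\gamma\le1/8$ and $\gamma G\le K/8$. A *spike* is an outcome of value $Gw$ and probability $\gamma$. An estimate with one spike and all other values in $\Omega$ is legal. Below, $O(\cdot)$ hides universal constants that do not depend on our lower bounds for $K$ and $\Delta$.

**Step 1: cross terms.** Let $\mu=v\pm\tau w$. Lemma A.1 gives $N(\mu)\le20\sqrt r$ and $\beta(\mu)\ge\tau\beta(w)-\frac52r$. Lemma A.4, applied to $v$ and $\pm\tau w$, yields
$$2r\pm\tau\,v\cdot\psi(w)\ge\tfrac12\tau\beta(w)-\tfrac54r-r.$$
Consequently,
$$|v\cdot\psi(w)|\le5\tau m,\qquad\beta(w)\le10\tau m.\tag{3}$$

**Step 2: the optimizer cannot clip the spike.** Let $e=\phi(Gw)-G\psi(w)$. We claim that
$$|v\cdot e|+\tau|w\cdot e|\le30r/\gamma.\tag{4}$$
Otherwise $\mu\cdot e<-30r/\gamma$ for one of the four vectors $\mu=\pm v\pm\tau w$. Let $g$ have a spike, carry $\pm v$, $\pm\tau w$ and $-\gamma Gw$, and equal $0$ otherwise. Its mean is $\mu$.

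Put $S=G\,\mu\cdot\psi(w)$, so that $|S|\le6G\tau m$ by (3). Define $Z=-S+30r/\gamma$ on the spike, and $Z=-\mu\cdot\phi(g)$ elsewhere. Then $Z\le-\mu\cdot\phi(g)$ on every outcome. By (3),
$$\mathbb E[\mu\cdot\phi(g);\ \text{no spike}]\le7r-\gamma S+\beta(\mu)\le20r-\gamma S.$$
Hence $\mathbb EZ\ge10r$. Also,
$$\mathbb EZ^2\le400r+\gamma\,(6G\tau m+30r/\gamma)^2=O(r),\tag{5}$$
because $\gamma G^2m=O(1)$ and $r\le\gamma$. For large $\Delta$, this contradicts Lemma A.6 with $F(x)=\Lambda(x)=\mu\cdot x$. So (4) holds. Since $\gamma G\ge60\tau$, it implies
$$\tfrac12Gm\le w\cdot\phi(Gw)\le\tfrac32Gm.\tag{6}$$

**Step 3: the ratchet.** Write $s=w\cdot x$ and $\vartheta=s/(13\delta)$. Define $h$ and $k$ by $h(0)=k(0)=0$ and
$$h'(s)=\delta\big(2\pi(\cos\vartheta)_+-1\big),\qquad k'(s)=\delta\big(1+\tfrac12\sin\vartheta\big).$$
Set $F(x)=v\cdot x+h(s)$ and $\Lambda(x)=v\cdot x+k(s)$. Both $h'$ and $k'$ have mean $\delta$ over a period, so $|F-\Lambda|=O(\delta^2)=O(1)$. Moreover $h'$ is $\frac12$-Lipschitz and $|h'|\le6\delta$, so $1\le\|\nabla F\|_*\le1+12A$. The pair $(F,\Lambda)$ thus satisfies the hypotheses of Lemma A.6 for large $\Delta$.

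The estimator at $x$ carries $v$ and $h'(s)w$. At *hot* points, where $\cos\vartheta>0$, it also has a spike and carries $-\gamma Gw$. The other points are *cold*. All remaining probability is placed at $0$. The mean is $\nabla F(x)$ in both cases.

Let $\zeta=w\cdot\phi(g)$. The mean step is
$$\mathbb E\phi(g)=\psi(v)+h'(s)\psi(w)+\mathbb E[\phi^+(g);\ \text{no spike}]+\gamma e\,\mathbf 1_{\rm hot}.$$
Using (3), (4), $\beta(v)\le\frac52r$ and $\tau\le\delta/A$, we find
$$v\cdot\mathbb E\phi(g)\le34r+30\delta\tau m\le\frac{40W}A,\qquad|\mathbb E\zeta-mh'(s)|\le40\tau m\le\frac{40\delta m}A.\tag{7}$$

For the second moment, consider the outcomes other than the spike. On $Kv$ we have $\zeta=0$. On $\pm Kw$ we have $|\zeta|\le Km+\beta(w)\le2Km$. On $0$ we have $|\zeta|\le10\tau m$. Since $Km\le\delta/A$, cold points satisfy
$$\mathbb E\zeta^2\le24\delta Km^2+100\tau^2m^2\le25W/A.$$
Recall that $\gamma G^2m^2=2500W$ and $G\ge K$. By (6), hot points satisfy
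$$625W\le\mathbb E\zeta^2\le25W/A+4\gamma GKm^2+\tfrac94\gamma G^2m^2\le16000W.$$
Everywhere $|\zeta|\le2Gm\le100\delta/A$ and $|k'''|\le1/(338\delta)$. Hence $\frac16\sup|k'''|\;\mathbb E|\zeta|^3\le800W/A$.

Let $Z=\Lambda(x-\phi(g))-\Lambda(x)=-v\cdot\phi(g)+k(s-\zeta)-k(s)$. Taylor's formula and (7) give
$$\mathbb EZ\ge-m\,k'(s)h'(s)+\tfrac12k''(s)\,\mathbb E\zeta^2-900W/A.$$
The first term is at least $W\big(\frac12-3\pi(\cos\vartheta)_+\big)$. Since $k''=\frac1{26}\cos\vartheta$, the second is at least $12W(\cos\vartheta)_+-W/A$. Therefore
$$\mathbb EZ\ge W/2-901W/A\ge W/4\qquad\text{at every }x.$$
As in (5), $\mathbb E(v\cdot\phi(g))^2=O(r)$. Since $r\le W$ and $|k'|\le3A$, we get $\mathbb EZ^2=O(W)$. For large $\Delta$ this contradicts Lemma A.6, and (2) follows.

**Step 4: choice of the spike.** Take $G=50\delta/(Am)$, so that $\gamma=A^2m$. Then (2) implies
$$\tau+Km>\frac{Km^{1/p'}}{400A^2}.$$
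For large $K$, Lemma A.1 gives $m^{1/p}\le\sqrt m\le10/K\le1/(800A^2)$. So $Km$ is at most half of the right side, and the lemma holds with $C_1=800A^2$.

When $p=2$, the left side of (2) equals $50\delta/\sqrt m$ for every $G$. It then suffices to run Steps 2 and 3 with $G=K$. With this choice, every estimator in the proof of Theorem 2 has noise almost surely bounded by $\sigma$. ∎

**Lemma A.4.** *Let $\mu=\sum_iy_i$ with $1\le\|\mu\|_*\le3$ and $\sum_i\|y_i\|_*\le K/4$. Then*
$$\mu\cdot\sum_i\psi(y_i)\ge\kappa+\frac{\beta(\mu)}2-\frac8\Delta N(\mu)^2.$$

*Proof.* Fix $g^*\in\Omega$. Let $g$ carry the $y_i$, and split the remaining probability equally between $\pm g^*$. Apply Lemma A.6 with $F(x)=\Lambda(x)=\mu\cdot x$ and $Z=-\mu\cdot\phi(g)$. Apply it again with $(-\mu,-g)$ in place of $(\mu,g)$. The two conclusions read
$$\mu\cdot\sum_i\psi(y_i)\pm\mu\cdot\mathbb E\phi^+(g)\ge\kappa-\frac8\Delta N(\mu)^2.$$
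The values $\pm g^*$ have total probability at least $3/4$, so $|\mu\cdot\mathbb E\phi^+(g)|\ge\frac34|\mu\cdot\phi^+(g^*)|-\frac14\beta(\mu)$. Take the supremum over $g^*$. ∎

**Lemma A.5.** *Every $g^*\in\Omega$ satisfies $\|\phi(g^*)\|\le0.08$.*

*Proof.* Some problems have $\|\nabla f(0)\|_*=1$, so $T\ge2$. Choose a unit vector $w$ with $w\cdot\phi(g^*)=\|\phi(g^*)\|$, and let $f(x)=H(w\cdot x)$. The estimator returns $g^*$ or $2\nabla f(x)-g^*$ with equal probability, so its noise is at most $K+1$. Whenever it returns $g^*$,
$$\|\nabla f(x_t)\|_*+\|\nabla f(x_{t+1})\|_*\ge\min(1,\|\phi(g^*)\|).$$
Taking expectations and summing over $t<T-1$ gives $\frac{2T}{100}\ge\frac{T-1}2\min(1,\|\phi(g^*)\|)$. Since $T-1\ge T/2$, the claim follows. ∎

**Lemma A.6.** *Let $F$ have a $\frac12$-Lipschitz gradient, with $1\le\|\nabla F\|_*\le\sqrt{\Delta/2}$. Let $\Lambda$ satisfy $|\Lambda-F|\le\Delta/8$ and $\Lambda(0)=F(0)=0$. For each $x$, let $g$ be legal with mean $\nabla F(x)$, and let $Z\le\Lambda(x-\phi(g))-\Lambda(x)$ be a random variable on the same space. Then for some $x$,*
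$$\mathbb EZ<\frac8\Delta\mathbb EZ^2-\kappa.$$

We use the inequality of Dubins and Savage (1965). Let $M_t$ be a martingale with $M_0=0$, and let $V_t$ be the sum of the conditional variances of its first $t$ increments. For $b,b'>0$, it states that $\mathbb P(\exists t:M_t\ge b+b'V_t)\le1/(1+bb')$.

*Proof.* Suppose the reverse inequality holds at every $x$, and run $\phi$ with the given estimator. Write $\mathbb E_i$ for the expectation given the past at step $i$. Apply the Dubins–Savage inequality to $M_t=\sum_{i<t}(\mathbb E_iZ_i-Z_i)$ with $b=\Delta/8$ and $b'=8/\Delta$. With probability at least $1/2$, for all $t\le T$,
$$\Lambda(x_t)\ge\sum_{i<t}Z_i\ge-\kappa T-\Delta/8=-3\Delta/8,\qquad\text{and hence}\quad F(x_t)\ge-\Delta/2.$$
Define $\chi$ by $\chi(0)=0$ and $\chi'(u)=\min\big(1,(u/\Delta+3/2)_+\big)$. Let $f=\chi\circ F$, with estimator $\chi'(F(x))\,g$. Then $f(0)-\inf f\le\Delta$, and $\nabla f$ is Lipschitz with constant at most $\frac12+\frac1\Delta\cdot\frac\Delta2=1$. So this is a problem in the sense of Definition 1.

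Its gradient and estimator agree with those of $F$ on $\{F\ge-\Delta/2\}$. With probability at least $1/2$, all of its first $T$ iterates therefore have gradient norm at least $1$. This contradicts success. ∎

The last lemma is the standard minibatch argument, included for the comparison after Theorem 2. It is stated in the original units.

**Lemma A.7.** *Let $L=L_0+\varepsilon L_1$. A method storing one running sum of gradients reaches average gradient norm $\varepsilon$ with $\lceil16L\Delta/\varepsilon^2\rceil\cdot\lceil(8D\sigma/\varepsilon)^{p'}\rceil$ samples.*

*Proof.* At a point with gradient $\mu$, average $B=\lceil(8D\sigma/\varepsilon)^{p'}\rceil$ estimates $g_i$ into $\bar g$. Symmetrization in adapted coordinates gives
$$\mathbb E\|\bar g-\mu\|_*\le\frac{2D}B\,\mathbb E\Big(\sum_i\|g_i-\mu\|_2^2\Big)^{1/2}\le2D\sigma B^{-1/p'}\le\frac\varepsilon4.$$
Move by $-\frac{\varepsilon}{4L}u$, where $\|u\|=1$ and $\bar g\cdot u=\|\bar g\|_*$. Since $\mu\cdot u\ge\|\mu\|_*-2\|\bar g-\mu\|_*$, the expected decrease of $f$ is at least $\frac\varepsilon{4L}\big(\frac78\|\mu\|_*-\frac58\varepsilon\big)$. Summing over $\lceil16L\Delta/\varepsilon^2\rceil$ such moves proves the claim. ∎
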